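# From Calibration to Disagreement via a Random Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Nagarajan, Baek and Kolter (2022) proved that if the ensemble of a stochastic learning algorithm is calibrated in a class-aggregated sense, then the expected disagreement between two runs equals the expected test error. Kirsch and Gal (2022) simplified the proof by recasting the hypothesis as an equality of two distributions. We show that this recasting is unnecessary. For a class drawn uniformly at random, the hypothesis is ordinary binary calibration, and the theorem follows from one line of three equalities. The same line bounds the gap for uncalibrated ensembles by half the calibration error, which is the best possible constant.

## 1 Introduction

Run a randomized training procedure twice and show both classifiers a fresh input. The first classifier can be graded against the true label, or against the second classifier. Only the former requires a label, yet Nakkiran and Bansal (2020) and Jiang et al. (2022) found that for deep networks the two grades nearly coincide. Why should a second run be able to stand in for the truth?

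Jiang et al. answered with a theorem: the two grades agree in expectation whenever the ensemble of all runs is calibrated. They call this conclusion the *Generalization Disagreement Equality* (GDE). At full strength, their theorem assumes only *class-aggregated* calibration, which pools the confidences of all classes. Pooling is what complicates their argument. An input has one confidence per class, so the confidence level sets overlap and count some inputs several times.

We remove this complication by drawing a class $J$ uniformly at random and asking a yes/no question: *is the label $J$?* An input paired with a class has exactly one confidence, so nothing is counted twice. Our contributions are the following.

1. We prove the full theorem (Theorem 4.2) with no preliminary lemmas, using only independence and conditional expectation. The number of classes, the algorithm and the test distribution are arbitrary.
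2. From the same line we obtain the deviation bound of Jiang et al., with the constant improved from $1$ to the optimal $1/2$ (Theorem 4.3).

## 2 Related Works

**Proofs of the GDE.** The definitions below, the statements of Theorems 4.1 and 4.2, and Theorem 4.3 with constant $1$ are due to Jiang et al. (2022). The closest work, and the simplest earlier proof we know, is that of Kirsch and Gal (2022). We follow them in treating predictions and labels as random variables on one probability space. Section 5 compares the arguments. Chen et al. (2023) extend the theory to bias and variance. They express calibration through conditional expectations, imposed class by class or on the top class, and we claim no novelty for the class-wise case.

**Calibration.** Merging one-vs-rest problems into a single binary problem is a known device in recalibration (Patel et al., 2021), and our random class is its probabilistic form. It is classical that the residual of a calibrated binary forecast is orthogonal to functions of the forecast. In particular, the centered expression in our proof of Theorem 4.3 is, up to scale, the population version of the numerator of Spiegelhalter's (1986) test statistic. Our contribution is to notice that these two familiar ideas give the class-aggregated theorem at once.

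## 3 Test Error and Disagreement Are Mismatch Probabilities

**Notations.** Let $(X,Y)\sim\mathscr D$ be a test point with label in $[K]=\{0,\dots,K-1\}$. A stochastic algorithm $\mathcal A$ outputs a random classifier $h:\mathcal X\to[K]$, with $h(x)$ jointly measurable in $h$ and $x$. Let $h,h'$ be the outputs of two runs, independent of each other and of $(X,Y)$. Write

$$
\mathtt{TestErr}(h)=\Pr_{\mathscr D}\big(h(X)\ne Y\big),\qquad
\mathtt{Dis}(h,h')=\Pr_{\mathscr D}\big(h(X)\ne h'(X)\big).
$$

Without a subscript, $\Pr$ and $\mathbb E$ range over all the randomness, so that

$$
\mathbb E[\mathtt{TestErr}]=1-\Pr\big(h(X)=Y\big),\qquad
\mathbb E[\mathtt{Dis}]=1-\Pr\big(h(X)=h'(X)\big). \tag{1}
$$

The *ensemble* $\tilde h$ gives class $k$ the confidence $\tilde h_k(x)=\Pr(h(x)=k)$ at the input $x$.

## 4 One Conditioning Yields the GDE

**Definition 4.1.** The **GDE** holds for $\mathcal A$ on $\mathscr D$ if $\mathbb E[\mathtt{Dis}]=\mathbb E[\mathtt{TestErr}]$.

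By (1), this says that a run matches the label as often as it matches a second run. We begin with the stronger notion of calibration, because it shows the pattern of the argument. The general proof does not rely on this case.

**Definition 4.2.** The ensemble is **class-wise calibrated** on $\mathscr D$ if $\Pr(Y=k\mid \tilde h_k(X))=\tilde h_k(X)$ almost surely, for every $k\in[K]$.

**Theorem 4.1** (Jiang et al.). *Class-wise calibration on $\mathscr D$ implies the GDE on $\mathscr D$.*

*Proof.* Fix $k$ and put $Q=\tilde h_k(X)$. Given $(X,Y)$, each run independently predicts $k$ with probability $Q$. Conditioning on $Q$ in the middle step, we get

$$
\Pr\big(h(X)=Y=k\big)=\mathbb E\big[Q\,\mathbf 1[Y=k]\big]=\mathbb E[Q^2]=\Pr\big(h(X)=h'(X)=k\big).
$$

Sum over $k$ and use (1). ∎

### 4.1 The full theorem: from a fixed class to a random class

**Definition 4.3.** The ensemble has **class-aggregated calibration** on $\mathscr D$ if the ratio

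$$
c(q)=\frac{\sum_k p\big(Y=k,\ \tilde h_k(X)=q\big)}{\sum_k p\big(\tilde h_k(X)=q\big)} \tag{2}
$$

equals $q$ at each confidence value $q$.

Here $p$ denotes a mass or a density. For a general distribution, (2) is read like any conditional probability. Its numerator and denominator are measures in $q$, and $c$ is the density of the first with respect to the second. We need $c(q)=q$ only almost everywhere for the second measure.

**Theorem 4.2** (Jiang et al., main theorem). *Class-aggregated calibration on $\mathscr D$ implies the GDE on $\mathscr D$.*

*Proof.* Draw $J$ uniformly from $[K]$, independently of everything else, and put $Q=\tilde h_J(X)$. Dividing the numerator and denominator of (2) by $K$ turns them into $p(Y=J,\,Q=q)$ and $p(Q=q)$. Thus $c(Q)=\Pr(Y=J\mid Q)$, and the hypothesis says that this equals $Q$.

Given $(X,Y,J)$, each run independently predicts $J$ with probability $Q$. Conditioning on $Q$ in the middle step, we get

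$$
\Pr\big(h(X)=Y=J\big)=\mathbb E\big[Q\,\mathbf 1[Y=J]\big]=\mathbb E[Q^2]=\Pr\big(h(X)=h'(X)=J\big). \tag{3}
$$

Since $J$ is uniform and independent, the two ends are $\Pr(h(X)=Y)/K$ and $\Pr(h(X)=h'(X))/K$. By (1), the GDE holds. ∎

**Intuition.** Put the question "is it class $J$?" to the label and to both runs. Given $Q$, each run answers by tossing its own coin of bias $Q$. Calibration says that the label's answer is also a coin of bias $Q$. The first run therefore shares a "yes" with the label exactly as often as with the second run.

**Imperfect calibration.** Only the middle equality of (3) uses the hypothesis, so the same line shows what happens when the hypothesis fails.

**Definition 4.4.** The **class-aggregated calibration error** is

$$
\mathrm{CACE}=\int_{[0,1]}|c(q)-q|\,\sum_k \Pr\big(\tilde h_k(X)\in dq\big).
$$

**Theorem 4.3.** *For every $\mathcal A$ and $\mathscr D$,*

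$$
\big|\mathbb E[\mathtt{Dis}]-\mathbb E[\mathtt{TestErr}]\big|\le \tfrac12\,\mathrm{CACE}.
$$

*Proof.* With $J$ and $Q$ as above, let $R=c(Q)-Q=\Pr(Y=J\mid Q)-Q$. Then $\mathrm{CACE}=K\,\mathbb E|R|$. Also $\mathbb E R=\frac1K-\frac1K=0$, because $\sum_k\tilde h_k=1$. By (1) and the outer equalities of (3),

$$
\mathbb E[\mathtt{Dis}]-\mathbb E[\mathtt{TestErr}]
=K\,\mathbb E\big[Q\,(\mathbf 1[Y=J]-Q)\big]
=K\,\mathbb E[QR]
=K\,\mathbb E\big[(Q-\tfrac12)R\big]. \tag{4}
$$

The bound follows from $|Q-\tfrac12|\le\tfrac12$. ∎

Appendix A shows that equality can occur for every $K\ge2$.

**Remark.** We used only that, given $(X,Y)$, the two predictions are independent draws from $\tilde h(X)$. Like the original results, ours therefore apply to labels sampled from any probabilistic classifier, such as a single softmax network.

## 5 Comparison with the Earlier Proofs

**The original proof.** Jiang et al. evaluate the two sides of the GDE separately. For each side they introduce the whole confidence vector, integrate over the simplex, integrate out the input, and then marginalize all but one coordinate. Our proof involves only the scalar $Q$, so none of these steps arises. The passage from class-wise to class-aggregated calibration becomes the substitution of $J$ for $k$.

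**The proof of Kirsch and Gal.** Let $\hat Y$ be a label sampled from $\tilde h(X)$, and put $S=\tilde h_Y(X)$ and $T=\tilde h_{\hat Y}(X)$. Their argument has four steps.

1. The GDE is rewritten as $\mathbb E S=\mathbb E T$ (their Lemma 4.1).
2. The model is shown to be calibrated for its own samples: $\Pr(\hat Y=k\mid\tilde h_k(X)=q)=q$.
3. Using step 2, class-aggregated calibration is shown to be equivalent to $S$ and $T$ having the same law (their Lemma 4.2).
4. Equal laws give equal means (their Lemma 4.3 and Theorem 4.4).

Line (3) does the work of steps 1 and 4. Steps 2 and 3, which they prove in an appendix, are replaced by dividing the top and bottom of a fraction by $K$.

The saving comes from the choice of random class. Their $\hat Y$ depends on the input and favors confident classes, so the law of $T$ is a reweighting of the pooled confidences that has to be worked out. Our $J$ ignores the input and reweights nothing, so the hypothesis applies as written.

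**Caveats.** The theorem is elementary and the proof of Kirsch and Gal is already short, so the saving over it is modest in absolute terms. All three proofs ultimately test calibration against a linear function of the confidence, and (4) shows that this test is exactly the gap.

The constant $1/2$ is not special to our route. The same centering extracts it from Kirsch and Gal's expression of CACE as the $L^1$ distance between the laws of $S$ and $T$. Jiang et al. also remarked that their bound tightens if a weight $1-q$ is retained. Finally, Theorem 4.3 concerns the population CACE. Binned estimates from small ensembles need not satisfy it.

## 6 Conclusion

Class-aggregated calibration is binary calibration for a uniformly random class. Seen this way, the GDE takes one conditioning, and the sharp deviation bound takes one further centering. As in the original work, these results hold in expectation over runs. They do not explain why trained ensembles are calibrated, or why a single pair of runs suffices in practice.

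## A Appendix: The Constant 1/2 Cannot Be Lowered

**Proposition A.1.** *For every $K\ge2$ and $\epsilon\in(0,1]$, there are $\mathcal A$ and $\mathscr D$ with $|\mathbb E[\mathtt{Dis}]-\mathbb E[\mathtt{TestErr}]|=\epsilon$ and $\mathrm{CACE}=2\epsilon$.*

*Proof.* Let $\mathcal A$ always return the constant classifier $0$, and let $\Pr(Y\neq0)=\epsilon$. The disagreement is $0$ and the test error is $\epsilon$.

Only two confidence values occur. At $q=1$, the denominator of (2) is $1$ and $c(1)=1-\epsilon$. At $q=0$, the denominator is $K-1$ and $c(0)=\epsilon/(K-1)$. Each value contributes $\epsilon$ to CACE. ∎
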